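# Learning Finite Support Auctions From An Imprecise Revenue Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkind [6] showed that a seller who knows only the supports of the bidders' distributions can learn an optimal single-item auction by comparing expected revenues. We ask how much an error in such feedback must be amplified in the revenue of the learned auction. There are $n$ independent bidders, each with at most $K$ known possible values in $[0,1]$, and an oracle reports expected revenues with adversarial error at most $\epsilon$. For $K\ge3$ and small $\epsilon$, we determine up to logarithmic factors the smallest loss achievable with polynomially many queries. It is $\epsilon\sqrt n$ for regular distributions and $\epsilon\sqrt{n\min\{n,K\}}$ in general, and both bounds are attained in randomized polynomial time. We also show that imprecise comparisons between order-based auctions are much weaker than imprecise reports. For two regular bidders and exponentially small $\epsilon$, a loss of $O(\epsilon)$ takes $2K$ reports but $2^{\Omega(K)}$ comparisons.

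## 1 Introduction

Myerson's optimal auction [13] is built from the bidders' value distributions, which a seller rarely knows. If the bids are confidential, he may be unable to collect them either. Elkind [6] modeled this situation by an oracle that reveals the expected revenue of a proposed auction, or only which of two proposals is better. She introduced *order-based auctions* as a compact language for proposals, and proved that $O(n^2K^2)$ exact comparisons identify an optimal one.

A real oracle is accurate only up to some $\epsilon$, and its errors may be systematic. With unlimited queries this is harmless: the seller can ask about every order-based auction, take the best report, and lose at most $2\epsilon$. With polynomially many queries he must infer the revenue of auctions that he has never tried, and the errors accumulate. In this paper we ask how much accumulation is unavoidable, and whether comparing revenues remains as good as measuring them.

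The table gives our bounds on the expected loss, in units of $\epsilon$.

| Oracle | Distributions | Polynomial-time upper bound | Lower bound for $N$ queries |
|---|---|---|---|
| reports revenue | regular | $O(\sqrt n\log^3(n/\epsilon))$ | $\Omega(\sqrt{n/\log N})$ |
| reports revenue | arbitrary | $O(\min\{n,\sqrt{nK\log n}\})$ | $\Omega(\min\{n/\log N,\sqrt{nK/\log N}\})$ |
| compares order-based auctions | regular | not addressed | $\Omega(\sqrt{nK/\log N})$ |

The lower bounds assume $K\ge3$. The first two hold for all $\epsilon\le(8n^2K)^{-2}$, and the third for all $\epsilon\le2^{-\mathrm{poly}(n,K)}$. Our algorithms query and output only order-based auctions. The first two lower bounds also allow randomized dominant-strategy auctions with the standard payment rule.

Thus, when revenues are reported, the support size is irrelevant for regular bidders. For irregular bidders it matters until $K$ reaches $n$, at which point irregularity has cost an extra factor of about $\sqrt n$. For $K>n^2$, $N\ge nK$ and small $\epsilon$, we find the whole tradeoff up to constants: the optimal loss is $\Theta(\epsilon(1+n\log K/\log N))$.

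The last row shows that imprecise comparisons between order-based auctions cannot match these guarantees. They can if the seller may attach a lump-sum rebate to a proposal (Remark 1). So an instrument that never helps revenue can make learning exponentially faster.

**Related work** The closest statement is [6, Theorem 3], which asserts that a local search loses at most $2(nK+1)\epsilon$ on regular distributions. That bound does not hold as stated, and Appendix A gives a counterexample. The results of [6] for exact oracles are unaffected.

Brustle, Cai and Daskalakis [2] obtain a loss of $O(n\epsilon)$ when each distribution is given to within $\epsilon$ in Kolmogorov or Lévy distance; see also Guo, Jordan and Zampetakis [10]. Our $O(n\epsilon)$ bound is a close relative of theirs. What we add is when the choice of experiments can beat it, and by how much. Learning from samples [9] or pricing queries [11, 14] involves random errors, which repetition removes. Imprecise comparisons of unstructured items are studied in [1], and exact comparisons in combinatorial optimization in [5].

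Square-root amplification is known for approximately linear functions [4, 8, 12]. We borrow from this work the idea of spreading a bounded error over many unknowns measured together. Our lower bounds hide a random solution below the oracle's tolerance, as in [4, 12, 15]. The linear results do not apply directly: revenue is a polynomial of degree $n$ in the unknown probabilities, and our regular bound is far below the square root of their number.

## 2 Preliminaries and notation

There are $n\ge2$ bidders with independent values. The value $v_i$ lies in a known set $W_i=\{w_i^1<w_i^2<\cdots\}\subset[0,1]$ of at most $K$ points, and equals $w_i^k$ with unknown probability $g_i^k>0$. A *price* for bidder $i$ is an element of $W_i\cup\{\infty\}$. Put
$$q_i(w)=\Pr[v_i\ge w],\qquad r_i(w)=wq_i(w).$$
The price $\infty$ never sells and always yields profit 0. We write $E[X;\mathcal E]$ for $E[X\mathbf 1_{\mathcal E}]$.

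The *virtual utility* of $w_i^k$ is $c_i^k=(r_i(w_i^k)-r_i(w_i^{k+1}))/g_i^k$, where the successor of the top value is $\infty$. A distribution is *regular* if $c_i^k$ is nondecreasing in $k$. The *flattened* virtual utilities are the corresponding slopes of the least concave majorant of the points $(q_i(w),r_i(w))$. Let $\bar c_i$ be the flattened virtual utility of $v_i$.

An *auction* is a monotone allocation rule with the standard payments [6, Proposition 1]. Equivalently, each bidder $i$ faces a possibly random price $\tau_i$ that depends only on the other bids. The expected revenue is $R(A)=\sum_iE\,r_i(\tau_i)$. We use two facts from [6, 13]: $R(A)$ is the expected virtual utility of the winner (0 if there is none), and the optimal revenue is
$$\mathrm{OPT}=E\max\{0,\bar c_1,\dots,\bar c_n\}.$$

An *order-based auction* ranks all support points and a cutoff, keeping each bidder's points in increasing order. The highest-ranked bid wins if it is above the cutoff, and the winner pays his lowest winning value.

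Fix $0<\epsilon\le1/2$. The oracle $\mathtt{Profit}_\epsilon(A)$ returns a number within $\epsilon$ of $R(A)$. The oracle $\mathtt{Compare}_\epsilon$ names the better of two order-based auctions, but may answer arbitrarily if their revenues differ by at most $\epsilon$. Errors may be chosen adaptively. The *loss* of a learner is the worst case, over distributions and oracles, of $\mathrm{OPT}-E\,R(\text{output})$. "Polynomial" refers to $n$, $K$, $\log(1/\epsilon)$ and the bit length of the supports.

*Remark 1.* Paying a bidder a fixed rebate $x$ preserves truthfulness and individual rationality. Suppose the comparison oracle accepts such proposals. Comparing "$A$ with rebate $x$" to the auction that never sells, and bisecting on $x$, simulates $\mathtt{Profit}_{2\epsilon}(A)$ with $O(\log(1/\epsilon))$ calls.

Following Bulow and Roberts [3], we treat each bidder as a market in which the seller has an opportunity cost $\lambda\ge0$. Since $E[\bar c_i;v_i\ge w]$ is the height of the concave majorant at $q_i(w)$, the best profit in this market is
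$$u_i(\lambda)=\max_w\,(w-\lambda)q_i(w)=E(\bar c_i-\lambda)^+.$$
The *regret* $\rho_i(\lambda,w)=u_i(\lambda)-(w-\lambda)q_i(w)$ of a price is therefore the sum of three nonnegative terms:
$$\begin{aligned}
\rho_i^+(\lambda,w)&=E[(\bar c_i-\lambda)^+;\,v_i<w],\\
\rho_i^-(\lambda,w)&=E[(\lambda-\bar c_i)^+;\,v_i\ge w],\\
\rho_i^0(w)&=E[\bar c_i;\,v_i\ge w]-r_i(w).
\end{aligned}\tag{1}$$
The last term vanishes for regular distributions.

## 3 Auction design from approximate prices

In this section we show that a small *total* regret at every cost suffices for a good auction. The regret may be shared among the bidders differently at different costs, and no factor of $n$ is lost.

**Definition 1.** A *schedule* consists of nondecreasing right-continuous functions $p_i:[0,\infty)\to W_i\cup\{\infty\}$ with $p_i(1)=\infty$. Write $p_i(\lambda^-)$ for the left limit, with $p_i(0^-)=p_i(0)$. The schedule is *$\eta$-accurate* if there are $\sigma\in[0,\eta]$ and numbers $a_i(\lambda)\ge0$ such that, for all $\lambda\ge0$, we have $\sum_ia_i(\lambda)\le\eta$ and
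$$\rho_i(\lambda+\sigma,w)\le a_i(\lambda)+\eta q_i(w)\qquad\text{for all }i\text{ and }w\in\{p_i(\lambda^-),p_i(\lambda)\}.\tag{2}$$

Give the value $v_i$ the *score* $s_i=\min\{\lambda:p_i(\lambda)>v_i\}$. Then $s_i>\lambda$ if and only if $v_i\ge p_i(\lambda)$. For $\lambda>0$, we also have $s_i\ge\lambda$ if and only if $v_i\ge p_i(\lambda^-)$. Rank the points lexicographically by their *keys* $(s_i,i)$, and then by value, and put the cutoff just above the points of score 0. This defines an order-based auction $A_p$.

**Theorem 1.** *If the schedule $p$ is $\eta$-accurate, then $R(A_p)\ge\mathrm{OPT}-20\eta$.*

*Proof.* Let $Y_i=\max_{j\ne i}s_j$, so that $\tau_i\in\{p_i(Y_i^-),p_i(Y_i)\}$. Let $x_i$ indicate that $i$ wins. On each profile the $Y_i$ take at most two distinct values, and $\sum_iE\,q_i(\tau_i)\le1$. Hence (2) gives
$$\sum_iE\,\rho_i(Y_i+\sigma,\tau_i)\le3\eta.\tag{3}$$
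Put $\phi_i=\bar c_i-\sigma$ and $\Phi=\max\{0,\phi_1,\dots,\phi_n\}$. Then
$$\mathrm{OPT}-R(A_p)\le\sigma+E\Big[\Phi-\sum_i\phi_ix_i\Big]+\sum_iE\,\rho_i^0(\tau_i).$$

Call $t\ge0$ *bad* for a profile if there are bidders $i\ne j$ such that $\phi_i\le t<s_i$, $\phi_j>t$, and all scores other than $s_i$ are at most $t$. Let $\mathcal B$ be the set of bad $t$, and let $|\cdot|$ denote length. We claim that
$$\Phi-\sum_i\phi_ix_i\le\sum_i\big[(\phi_i-Y_i)^+(1-x_i)+(Y_i-\phi_i)^+x_i\big]+|\mathcal B|.$$
If nobody wins, then all $Y_i$ are 0 and the claim is clear. If $i$ wins, split the interval $[\phi_i,\Phi)$. Its part below $Y_i$ has length at most $(Y_i-\phi_i)^+$. Its part above $s_i$ has length at most $\max_{j\ne i}(\phi_j-Y_j)^+$, because $Y_j=s_i$ for $j\ne i$. Every remaining point is bad, which proves the claim.

Since $(Y_i,\tau_i)$ is independent of $v_i$, equations (1) and (3) now give
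$$\mathrm{OPT}-R(A_p)\le4\eta+E|\mathcal B|.$$

It remains to show that $E|\mathcal B|\le16\eta$. For a set $G$ of bidders, let $i^*$ be its member with the highest key, and put
$$I=[\phi_{i^*},s_{i^*})\cap[0,\infty),\qquad J=\Big[\max_{j\notin G}s_j,\ \max_{j\notin G}\phi_j\Big).$$
An interval is empty if it refers to an empty set of bidders. For uniformly random $G$, each bad $t$ lies in $I\cap J$ with probability at least $1/4$. So it suffices to prove that $E|I\cap J|\le4\eta$ for each fixed $G$.

Let primes denote an independent copy of the profile. As $I$ and $J$ are independent, the Cauchy–Schwarz inequality gives
$$E|I\cap J|=\int\Pr[t\in I]\Pr[t\in J]\,dt\le\sqrt{E|I\cap I'|\cdot E|J\cap J'|}.$$

Let $\kappa$ be the highest key in $G$. By symmetry, $E|I\cap I'|\le2E[|I\cap I'|;\kappa\ge\kappa']$. Condition on the primed profile, and let $\lambda$ be the score in $\kappa'$. We may assume $\lambda>0$, since otherwise $I'$ is empty. The event $(s_i,i)\ge\kappa'$ has the form $v_i\ge w_i$ with $w_i\in\{p_i(\lambda^-),p_i(\lambda)\}$. When $\kappa\ge\kappa'$, we have
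$$|I\cap I'|\le\sum_{i\in G}(\lambda-\phi_i)^+\mathbf 1[v_i\ge w_i].$$
By (1) and (2), the conditional expectation of this sum is at most $\eta+\eta\sum_{i\in G}q_i(w_i)$. Moreover,
$$E\sum_{i\in G}q_i(w_i)\le\sum_{i\in G}\Pr\big[(s_i,i)>(s'_j,j)\text{ for all }j\in G\setminus\{i\}\big]\le1,$$
because the $i$th term is the probability that $i$ has the highest key in $G$. Thus $E|I\cap I'|\le4\eta$.

Similarly, let $M=\max_{j\notin G}s_j$, so that $E|J\cap J'|\le2E[|J\cap J'|;M\le M']$. When $M\le M'$, we have
$$|J\cap J'|\le\sum_{j\notin G}(\phi_j-M')^+\mathbf 1[v_j<p_j(M')].$$
The expectation of this sum is at most $\eta+\eta\sum_{j\notin G}\Pr[s_j>M']\le2\eta$. Thus $E|J\cap J'|\le4\eta$. $\square$

An *offer* is a pair $e=(i,w)$ with $0<w\in W_i$. We write $w_e,q_e,r_e$ for $w,q_i(w),r_i(w)$, and $q(S)=\sum_{e\in S}q_e$.

**Definition 2.** Estimates $\hat r_e\ge0$ on a set of offers are *$\eta$-close* if there are $a_i\ge0$ with $\sum_ia_i\le\eta$ such that $|\hat r_e-r_e|\le a_i+\eta q_e$ for every offer $e=(i,w)$ in the set.

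**Corollary 1.** *From $\eta$-close estimates on all offers, one can compute in polynomial time an order-based auction with revenue at least $\mathrm{OPT}-40\eta$.*

*Proof.* Let $p_i(\lambda)$ be the largest positive price that maximizes $\hat U(w)=(1-\lambda/w)\hat r_{(i,w)}$, where $\hat U(\infty)=0$. Then $p_i(\lambda)>\lambda$. For $\lambda<w<w'$, the ratio $(w'-\lambda)/(w-\lambda)$ increases with $\lambda$, so $p_i$ is nondecreasing. By continuity, both one-sided limits of $p_i$ at $\lambda$ are maximizers at $\lambda$. In particular, $p_i$ is right-continuous. It is computed from an upper envelope of lines.

Let $w\in\{p_i(\lambda^-),p_i(\lambda)\}$, and let $z>\lambda+\eta$ be a price that attains $u_i(\lambda+\eta)$. Then
$$(w-\lambda)q_i(w)+a_i+\eta q_i(w)\ge\hat U(w)\ge\hat U(z)\ge u_i(\lambda+\eta)-a_i.$$
Hence $\rho_i(\lambda+\eta,w)\le2a_i+2\eta q_i(w)$, and the schedule is $2\eta$-accurate. $\square$

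## 4 Estimating many prices at once

Testing the offers one at a time lets the oracle spend an error of $\epsilon$ on each of them. We make it spread this error over many offers instead.

A *list* $S$ contains at most one offer for each bidder. It defines the auction that makes these offers in decreasing order of price until one is accepted. This auction is order-based: rank the blocks $\{v\in W_i:v\ge w\}$, $(i,w)\in S$, in that order, and put all other points below the cutoff. Its revenue is
$$\Psi_q(S)=E\max_{e\in S}w_eB_e,$$
where the $B_e$ are independent Bernoulli variables with means $q_e$, and an empty maximum is 0. The formula makes sense for any vector $q$ with entries in $[0,1]$.

If the bidder of $e$ has no offer in $S$, then
$$\Psi_q(S\cup\{e\})-\Psi_q(S)=q_eH_q(e,S),\qquad H_q(e,S)=E\Big(w_e-\max_{f\in S}w_fB_f\Big)^+.$$
Given estimates $\hat q_e=\hat r_e/w_e\in[0,1]$, put $\delta_e=r_e-\hat r_e$ and $D(S)=\Psi_q(S)-\Psi_{\hat q}(S)$. We have
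$$H_q(e,S)\ge(1-q(S))w_e,\qquad|H_q(e,S)-H_{\hat q}(e,S)|\le\sum_{f\in S}|\delta_f|,\qquad|D(S)|\le\sum_{f\in S}|\delta_f|.\tag{4}$$
The first inequality is a union bound. The others follow by changing one coordinate at a time.

Offers interfere unless they are rarely accepted, and we do not know in advance which ones are. The procedure in Figure 1 therefore starts with sparse lists. It repeatedly doubles their density, dropping the offers that appear too popular. Its input is a set $P$ with at most $m$ offers for each bidder. Set $T=\lceil\log_2n\rceil$ and $\theta=64\epsilon\sqrt{nm(T+1)}$.

> $\mathtt{Estimate}(P)$:
>
> 1. Set $\hat r_e=0$ if $w_e\le\theta$. Let $P_0$ be the set of remaining offers.
> 2. For $e\in P_0$, set $\hat r_e=\mathtt{Profit}_\epsilon(\{e\})$. Now and after every update, project $\hat r_e$ onto the interval of points of $[0,w_e]$ within $\epsilon$ of this first report.
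> 3. For $t=1,\dots,T$:
>    - Put $P_t=\{e\in P_{t-1}:\hat q_e\le2^{-t}\}$ and $\mu_t=2^t/(32nm)$.
>    - In a *random list* $S$, each bidder $i$ independently receives each of his offers in $P_t$ with probability $\mu_t$, and none with the remaining probability $\omega_i$. Let $S_{-i}$ be $S$ without his offer.
>    - For $e=(i,w)\in P_t$, put $\alpha_e=E\,H_{\hat q}(e,S_{-i})/w_e$ and $\chi_e(S)=\mathbf 1[e\in S]/\mu_t-\mathbf 1[S=S_{-i}]/\omega_i$.
>    - Query polynomially many random lists. Let $\hat\Delta_e$ be the average of $\chi_e(S)\,(\mathtt{Profit}_\epsilon(S)-\Psi_{\hat q}(S))$.
>    - For all $e\in P_t$ simultaneously, add $\hat\Delta_e/\alpha_e$ to $\hat r_e$.

**Fig. 1.** The procedure $\mathtt{Estimate}(P)$

**Proposition 1.** *For any $\zeta>0$, the procedure can be run in time polynomial in the input and $\log(1/\zeta)$ so that, with probability at least $1-\zeta$, its estimates are $2\theta$-close.*

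*Proof.* The projections never increase an error, and they keep $|\delta_e|\le2\epsilon$ on $P_0$. Note also that $\mu_tm\le1/16$.

*One round.* Write $\mu=\mu_t$ and $\Delta_e=E[\chi_e(S)D(S)]$. The coordinates of $\chi$ have mean zero, and those of different bidders are independent. For two offers to bidder $i$, we have $E\chi_e\chi_f=\mathbf 1[e=f]/\mu+1/\omega_i$. Hence $E\chi\chi^{\mathsf T}$ has operator norm at most $2/\mu$.

We have $|\chi_e|\le16nm$ and $|D(S)|\le2n\epsilon$. By Hoeffding's inequality, polynomially many lists suffice for the following to hold with probability $1-\zeta/T$: every sample average of $\chi_e\chi_f$ is within $1/(nm)$ of its mean, and every sample average of $\chi_eD$ is within $\epsilon/(nm)$ of $\Delta_e$. Assume that this holds in every round.

The sample average of $\chi\chi^{\mathsf T}$ then has norm at most $4/\mu$. Whatever errors the oracle chooses, Cauchy–Schwarz bounds their contribution to $\langle y,\hat\Delta\rangle$ by $2\epsilon/\sqrt\mu$ for every unit vector $y$. Consequently, the numbers $\nu_e=\hat\Delta_e-\Delta_e$ satisfy
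$$\sum_{e\in P_t}\nu_e^2\le9\epsilon^2/\mu_t.\tag{5}$$

Let $L_t=\mu_t\sum_{e\in P_t}|\delta_e|$, measured before the update. By the definition of $\chi_e$,
$$\Delta_e=E\big[D(S_{-i}\cup\{e\})-D(S_{-i})\big]=\alpha_e\delta_e+q_e\,E\big[H_q(e,S_{-i})-H_{\hat q}(e,S_{-i})\big].$$
By (4), the last expectation has absolute value at most $L_t$, and $\alpha_e\ge1-\mu_t\hat q(P_t)\ge31/32$. So after the update,
$$|\delta_e|\le2|\nu_e|+2q_eL_t.\tag{6}$$

*Interference stays small.* We show by induction that $L_t\le6\epsilon\sqrt n$. Initially $L_1\le\epsilon/16$. If the bound holds for $t$, then, since all prices in $P_t$ exceed $\theta$,
$$\mu_tq(P_t)\le1/32+L_t/\theta\le1/8.$$
By (5), $\mu_t\sum_e|\nu_e|\le3\epsilon\sqrt{\mu_tnm}\le\frac34\epsilon\sqrt n$. Summing (6) gives
$$L_{t+1}\le3\epsilon\sqrt n+4\mu_tq(P_t)L_t\le6\epsilon\sqrt n.$$

*The final errors.* An offer outside $P_0$ has error $r_e\le\theta q_e$. For $e\in P_0$, let $t=t(e)$ be the last index with $e\in P_t$, and take $\nu_e$ from that round. If $t=0$, put $\nu_e=\epsilon$; then (5) also holds for $t=0$, with $\mu_0=1/(32nm)$. By (6) and the AM–GM inequality,
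$$|\delta_e|\le2|\nu_e|+\frac\theta4q_e\le\frac{4\cdot2^t\nu_e^2}{\theta}+\frac{2^{-t}\theta}4+\frac\theta4q_e.$$
If $t=T$, the middle term is at most $\theta/(4n)$. If $t<T$, then $\hat q_e>2^{-t-1}$, so the middle term is at most $\theta\hat q_e/2\le(\theta q_e+|\delta_e|)/2$. In both cases,
$$|\delta_e|\le\frac{8\cdot2^t\nu_e^2}\theta+\frac\theta{2n}+2\theta q_e.$$
Let $a_i$ be $\theta/(2n)$ plus the sum of the first terms over the offers to $i$. By (5),
$$\sum_ia_i\le\frac\theta2+\frac{2304\,(T+1)nm\epsilon^2}\theta<2\theta.$$

Finally, $\alpha_e$ is computable from the formula
$$w_e\alpha_e=\int_0^{w_e}\prod_{j\ne i}\Big(1-\mu_t\sum_{f=(j,w)\in P_t,\ w>x}\hat q_f\Big)\,dx,$$
and $\Psi_{\hat q}$ from a similar one. Rounding the updates to within $\epsilon/(nm)$ keeps the numbers short and is absorbed in (5). $\square$

## 5 Learning a nearly optimal auction

In both algorithms below, we make the total failure probability at most $\epsilon$. Failures then add at most $\epsilon$ to the loss.

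### 5.1 Regular distributions

For regular bidders we can avoid estimating all prices. We fix a cost and run a ternary search for all bidders in parallel, so that each call to $\mathtt{Estimate}$ involves few offers per bidder. Noise-tolerant searches for a single buyer's price appear in [11, 14].

The search relies on the convexity of $1/q$, which is known to characterize regularity in the continuous case [7]. We omit the index $i$ when considering one bidder.

**Lemma 1.** *Consider a regular bidder and put $U(w)=(w-\lambda)q(w)$. Let $x,y,z>\lambda$ be support points whose distances from $\lambda$ are within a factor 2 of each other. Suppose that $y=\beta z+(1-\beta)x$ with $\beta\in[1/3,1]$, and that $U(z)\ge U(x)$. Then*
$$U(y)-U(x)\ge\frac{U(x)}{6U(z)}\,\big(U(z)-U(x)\big).$$

*Proof.* The slope of $1/q$ between $w^k$ and $w^{k+1}$ is the reciprocal of $q(w^k)(w^k-c^k)$. By regularity,
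$$q(w^k)(w^k-c^k)=q(w^{k+1})(w^{k+1}-c^k)\ge q(w^{k+1})(w^{k+1}-c^{k+1}),$$
so $1/q$ is convex on the support. Dividing the convexity inequality by $y-\lambda$, we get
$$\frac1{U(y)}\le\frac{\beta'}{U(z)}+\frac{1-\beta'}{U(x)},\qquad\beta'=\beta\,\frac{z-\lambda}{y-\lambda}\ge\frac16.$$
Thus $1/U(x)-1/U(y)\ge\frac16(1/U(x)-1/U(z))\ge0$. Multiply by $U(x)U(y)\ge U(x)^2$. $\square$

Let $\ell=\lceil\log_2(n/\epsilon)\rceil$. Let $\eta_0=O(\epsilon\ell\sqrt n)$ be the value of $2\theta$ for $m=3\ell$, and put $\sigma=98\eta_0$.

**Lemma 2.** *Suppose all bidders are regular. Given $\lambda\in[0,1]$, one can find in polynomial time, with high probability, prices $\tilde p_i(\lambda)$ such that*
$$\rho_i(\lambda+\sigma,\tilde p_i(\lambda))\le b_i(\lambda)+99\eta_0\,q_i(\tilde p_i(\lambda)),$$
*where $b_i(\lambda)\ge0$ and $\sum_ib_i(\lambda)=O(\ell\eta_0)$. Moreover, $\tilde p_i(1)=\infty$.*

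*Proof.* For each bidder, form the classes
$$\{w\in W_i:2^{-j-1}<w-\lambda-\sigma\le2^{-j}\},\qquad0\le j<\ell.$$
We perform $2\ell+1$ rounds. In each round and each nonempty class, let $[x_0,x_0+d]$ be the smallest interval containing the surviving prices. Let $x_1$ be the largest survivor not above $x_0+d/3$, and $x_2$ the smallest survivor not below $x_0+2d/3$.

One call to $\mathtt{Estimate}$ gives estimates $\hat U(w)=(1-\lambda/w)\hat r_{(i,w)}$ at these points for all classes and bidders. If $d>0$, we delete the prices $\ge x_2$ when $\hat U(x_2)\le\max\{\hat U(x_0),\hat U(x_1)\}$, and the prices $\le x_1$ otherwise. The class stays nonempty, and its new width is at most $2d/3$. At the end, $\tilde p_i(\lambda)$ is the price that received bidder $i$'s highest estimate in any round, or $\infty$ if no estimate was positive. For $\lambda=1$ all classes are empty.

Let $a_i$ be the sum over the rounds of bidder $i$'s allowances from Definition 2. Then $\sum_ia_i\le(2\ell+1)\eta_0$, and every estimate satisfies $|\hat U(w)-U(w)|\le a_i+\eta_0q(w)$. We claim that the highest estimate, counting 0 for the price $\infty$, is at least
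$$u(\lambda+\sigma)-49a_i-\epsilon/n.\tag{7}$$
This gives the lemma with $b_i(\lambda)=50a_i+\epsilon/n$.

The claim is trivial if $u(\lambda+\sigma)\le\epsilon/n$. Otherwise, a price $z$ attaining $u(\lambda+\sigma)$ belongs to some class. By optimality of $z$, every $w$ in this class has $q(w)\le2q(z)$. Hence all errors in the class are at most $\xi=a_i+2\eta_0q(z)$. Also, $U(w)\ge U(z)/2$ for every $w\le z$ in the class.

We show that some tested price $x$ in the class has
$$U(x)\ge U(z)-48\xi-\epsilon/n.\tag{8}$$
We may assume $U(z)>8\xi$. If $z$ reaches the last round, then $z-x_0\le(2/3)^{2\ell}\le\epsilon/n$, and $x=x_0$ works. Otherwise, consider the round in which $z$ is deleted.

- If $z\ge x_2$, let $y=x_2$, and let $x$ be whichever of $x_0,x_1$ has the higher estimate. Then $U(x)\ge U(z)/2$.
- If $z\le x_1$, let $y=x_1$ and $x=x_2$. Then $U(x)\ge U(x_0)-2\xi\ge U(z)/4$.

In both cases $U(y)-U(x)\le2\xi$, and $y$ lies at least a third of the way from $x$ to $z$. So either $U(x)>U(z)$, or Lemma 1 gives $U(z)-U(x)\le48\xi$. This proves (8).

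The estimate of $x$ is therefore at least $U(z)-49\xi-\epsilon/n$. This equals (7), because $\sigma=98\eta_0$. $\square$

The prices $\tilde p_i(\lambda)$ need not be monotone in $\lambda$. We repair this along a binary tree, so that each cost inherits the errors of only $O(\ell)$ searches.

**Theorem 2.** *For regular distributions, a randomized polynomial-time learner with access to $\mathtt{Profit}_\epsilon$ achieves loss $O(\epsilon\sqrt n\log^3(n/\epsilon))$.*

*Proof.* Set $p_i(0)=\tilde p_i(0)$ and $p_i(\lambda)=\infty$ for $\lambda\ge1$. Starting from $[0,1]$, bisect an interval $[\lambda_1,\lambda_2]$ whenever its length exceeds $2^{-\ell}$ and $p_i(\lambda_1)\ne p_i(\lambda_2)$ for some $i$. At its midpoint $\lambda$, set
$$p_i(\lambda)=\operatorname{median}\{p_i(\lambda_1),\ \tilde p_i(\lambda),\ p_i(\lambda_2)\}\quad\text{for all }i.$$
On each final interval $[\lambda_1,\lambda_2)$, let $p_i$ equal $p_i(\lambda_1)$. The result is a schedule. Its prices increase at most $nK$ times in total, so at most $nK$ intervals are bisected at each depth.

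For $B\ge0$, consider the two conditions
$$(\pm)\qquad\rho_i^\pm(\lambda+\sigma,w)\le B+99\eta_0\,q_i(w).$$
Condition $(+)$ is preserved when $\lambda$ increases or $w$ decreases. Condition $(-)$ is preserved when $\lambda$ decreases. It is also preserved when $w$ increases, because $\rho_i^-/q_i=E[(\lambda+\sigma-\bar c_i)^+\mid v_i\ge w]$ is nonincreasing in $w$.

For an interval $I$ of the tree, let $B_i(I)$ be the maximum of $b_i$ over the endpoints of $I$ and of its ancestors. There are at most $\ell+2$ such points, so $\sum_iB_i(I)=O(\ell^2\eta_0)$. By induction, both conditions hold with $B=B_i(I)$ and $w=p_i(\lambda)$ at each endpoint $\lambda$ of $I$. Indeed, the median is at most $\max\{p_i(\lambda_1),\tilde p_i(\lambda)\}$, so it inherits $(+)$. It is at least $\min\{\tilde p_i(\lambda),p_i(\lambda_2)\}$, so it inherits $(-)$.

Now let $\lambda$ lie in a final interval $I=[\lambda_1,\lambda_2]$, and let $w=p_i(\lambda_1)$. Condition $(+)$ is inherited from $\lambda_1$. If $w=p_i(\lambda_2)$, then $(-)$ is inherited from $\lambda_2$. Otherwise $|I|\le\epsilon/n$, and $(-)$ holds up to an extra $\epsilon/n$. Since $\rho_i^0=0$,
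$$\rho_i(\lambda+\sigma,w)\le2B_i(I)+\epsilon/n+198\eta_0\,q_i(w).$$
Each $\lambda$ lies in at most two final intervals, and the price $\infty$ has zero regret for $\lambda\ge1$. So the schedule is $O(\ell^2\eta_0)$-accurate, and Theorem 1 applies. $\square$

### 5.2 Arbitrary distributions

Without regularity, we estimate every offer.

**Theorem 3.** *For arbitrary distributions, $nK$ calls to $\mathtt{Profit}_\epsilon$ and polynomial time suffice for loss $40n\epsilon$. Randomized polynomial time suffices for loss $O(\epsilon\sqrt{nK\log n})$.*

*Proof.* Querying each offer alone, and replacing negative reports by 0, gives $n\epsilon$-close estimates. Proposition 1 with $m=K$ gives $O(\epsilon\sqrt{nK\log n})$-close estimates. Apply Corollary 1. $\square$

More queries buy a smaller loss. The next bound concerns only their number, not the running time.

**Proposition 2.** *For every integer $1\le b\le n$, loss $O(\epsilon n/b)$ is achievable with $\lceil n/b\rceil(K+1)^b$ calls to $\mathtt{Profit}_\epsilon$.*

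*Proof.* Split the bidders into $\lceil n/b\rceil$ groups of size at most $b$, and query every list within each group. Choose any $\hat q$ with entries in $[0,1]$ for which $\Psi_{\hat q}$ is within $\epsilon$ of all reports; the true $q$ is one such vector. Then $|D(S)|\le2\epsilon$ for every queried list.

Put $\bar q_e=\max\{q_e,\hat q_e\}$, and call $e$ *large* if $|\delta_e|>16\epsilon\bar q_e$. Since $|\delta_e|\le2\epsilon$, a large offer has $\bar q_e<1/8$. Let $S$ be a list of large offers in one group whose errors have the same sign. Changing one coordinate at a time and using (4), we obtain
$$(1-\bar q(S'))\sum_{e\in S'}|\delta_e|\le2\epsilon\qquad\text{for all }S'\subseteq S.$$
If $\bar q(S)>1/4$, then some $S'$ has $\bar q(S')\in(1/4,3/8]$, and the left side exceeds $\frac58\cdot4\epsilon$, a contradiction. Therefore $\bar q(S)\le1/4$ and $\sum_{e\in S}|\delta_e|\le3\epsilon$.

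Let $a_i$ be the largest $|\delta_e|$ among bidder $i$'s large offers, or 0 if he has none. Counting both signs, the $a_i$ sum to at most $6\epsilon$ in each group. Every offer satisfies $|\delta_e|\le a_i+16\epsilon(q_e+|\delta_e|/w_e)$. For $w_e>32\epsilon$, this gives $|\delta_e|\le2a_i+32\epsilon q_e$. Reset all other estimates to 0. The result is $32\epsilon\lceil n/b\rceil$-close, and Corollary 1 applies. $\square$

## 6 Lower bounds

Consider a learner that makes at most $N\ge2$ queries, and put $\Lambda=\ln(8N)$. In both proofs below, the distributions depend on a hidden random vector $z$, and we specify *default answers* that do not depend on $z$. The oracle gives the default answer whenever it is legal, and a correct answer otherwise.

Fix the learner's coins and run it on the default answers. This determines its queries and its output independently of $z$. If each default answer is illegal with probability at most $2\exp(-\Lambda)$, then the real run coincides with this one with probability at least $3/4$. We call this the *good event*.

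### 6.1 Revenue reports

**Theorem 4.** *Let $K\ge3$ and $\epsilon\le(8n^2K)^{-2}$. A learner that makes at most $N$ calls to $\mathtt{Profit}_\epsilon$, on arbitrary auctions, has loss*

1. $\Omega(\epsilon\min\{n/\log N,\sqrt{nK/\log N}\})$;
2. $\Omega(\epsilon\sqrt{n/\log N})$, *even on regular distributions;*
3. $\Omega(\epsilon(1+n\log K/\log N))$, *if $K>n^2$ and $N\ge K$.*

*Proof.* Let $m=K-1$ and $\beta=1/(8n^2m)$. Let $h=\epsilon/(t+1)$, where $t\ge1$ is chosen below; then $h\le\beta^2/2$. Every support is $\{0,1/m,\dots,1\}$. Draw nonzero support points $z_1,\dots,z_n$ independently and uniformly, and put
$$r_i(w)=\beta+h\,\mathbf 1[w=z_i]\qquad(0<w\le1).$$
Since $hm<\beta$, the sale probabilities $r_i(w)/w$ strictly decrease, so they define a distribution. The probability that some bidder has a nonzero value is at most $2\beta mn=1/(4n)$.

For an auction $A$, let $x_i(w)$ be the probability that $\tau_i=w$ when all other bids are 0. Put $Z_A=\sum_ix_i(z_i)$. This is a sum of independent $[0,1]$-valued variables, and $EZ_A\le n/m$. We have
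$$R(A)=\beta\sum_i\Pr[0<\tau_i<\infty]+h\sum_i\Pr[\tau_i=z_i].$$
The second sum is within $1/4$ of $Z_A$. Let $R_0(A)$ be the revenue when $h=0$. Setting $h=0$ changes the profile distribution by at most $nhm$ in total variation, so the first term is within $\beta n^2hm=h/8$ of $R_0(A)$. Hence the default answer $R_0(A)+h\,EZ_A$ is legal whenever $|Z_A-EZ_A|\le t$.

Each of the following choices of $t$ makes this fail with probability at most $2\exp(-\Lambda)$:

- $t=n$, trivially;
- $t=\sqrt{2n\Lambda/m}+\Lambda$, by Bernstein's inequality;
- $t=3+2\Lambda/\ln m$ when $m\ge n^2$, since then $EZ_A\le1$ and the Chernoff bound gives $\Pr[Z_A\ge t]\le(3EZ_A/t)^t\le m^{-t/2}$.

Now let $A$ be the output. Modify it so that a bid of 0 never wins, and so that bidder $i$ faces the price $z_i$ whenever all other bids are 0. This is again an auction, and comparing revenues gives
$$\mathrm{OPT}-R(A)\ge\tfrac12h(n-Z_A).$$
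We have $E[n-Z_A;\text{good event}]\ge n/2-n/4$. So the loss is at least $\epsilon n/(8(t+1))$, which proves parts 1 and 3.

For part 2, use $m=2$, for which we may take $t\le2\sqrt{n\Lambda}$. The distributions are regular: $c_i^1\le-\beta$, $c_i^3=1$, and $|c_i^2|=h/g_i^2\le\beta$ because $g_i^2\ge\beta-h\ge\beta/2$. $\square$

**Corollary 2.** *If $K>n^2$, $N\ge nK$ and $\epsilon\le(8n^2K)^{-2}$, then the optimal loss with $N$ calls to $\mathtt{Profit}_\epsilon$ is $\Theta(\epsilon(1+n\log K/\log N))$.*

*Proof.* The lower bound is part 3 of Theorem 4. For the upper bound, use Theorem 3 if $N<K^3$. Otherwise use Proposition 2 with $b=\min\{n,\lfloor\log N/(3\log K)\rfloor\}$, which takes at most $K^{3b}\le N$ queries. $\square$

### 6.2 Revenue comparisons

A comparison reveals a small effect only if the two auctions are otherwise almost equally good. We construct distributions for which all such pairs differ in a very restricted way.

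**Theorem 5.** *For $K\ge3$, there is $\epsilon_0\ge2^{-\mathrm{poly}(n,K)}$ such that the following holds for all $\epsilon\le\epsilon_0$. A learner that makes at most $N$ calls to $\mathtt{Compare}_\epsilon$ on order-based auctions has loss $\Omega(\epsilon\sqrt{nK/\log N})$, even on regular distributions.*

*Proof.* Here $e=(i,k)$ denotes the $k$th point of bidder $i$. Put $y_e=\Pr[v_i=w_i^k\mid v_i\le w_i^k]$, so that $y_e=1$ for a bottom point. We can generate the values by tossing an independent coin of bias $y_e$ at each point and giving each bidder his highest success. The revenue of an ordering $\pi$ is then
$$R(\pi)=\sum_{e\text{ above the cutoff}}c_e\,y_e\prod_{f\text{ above }e}(1-y_f).\tag{9}$$
The parameters $y_e\in(0,1)$ for $k\ge2$ and $0<c_i^1<\dots<c_i^K<1$ can be prescribed freely. To realize them, let $w_i^k$ be the mean of the prescribed virtual utility, conditional on the index being at least $k$.

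Call $(2j-1,k)$ and $(2j,k)$ *twins* for $1<k<K$. There are $d=\lfloor n/2\rfloor(K-2)$ pairs of twins, which we denote by $(e_j,e'_j)$. Identify the variables $c_e$ of twins, and call two orderings *equivalent* if their polynomials (9) then coincide.

We first describe equivalent orderings. Call a point *live* if its term in (9) is nonzero; the live points form a top segment of the ordering. Take the coefficient of $c_e$, and set $y_{e'}=0$ if $e$ has a twin $e'$. The result is nonzero exactly when $e$ is live. In that case its factors identify all points above $e$ other than $e'$. Thus equivalent orderings have the same live points, and they agree on every live pair except possibly twins. Twins on which they disagree must be adjacent in both, since a point between them would force agreement.

Hence, for equivalent $\pi,\pi'$ and arbitrary parameters,
$$R(\pi)-R(\pi')=\sum_{j=1}^db_j\,(c_{e_j}-c_{e'_j}),\tag{10}$$
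where each $b_j$ is either 0 or $\pm y_{e_j}y_{e'_j}\prod_f(1-y_f)$, the product being over the points above both twins.

Let $y=1/(4nK)$. Choose a *base instance* with $y_e\in(y,2y)$ for $k\ge2$, with $c_i^k\in((k-1)/K,k/K)$, and with equal virtual utilities for twins. Choose it so that inequivalent orderings have different revenues. This only requires avoiding the zeros of finitely many nonzero polynomials.

Keep its supports. For uniformly random $z\in\{-1,1\}^d$, add $\gamma z_j$ to $c_{e_j}$ for each $j$, and leave the other virtual utilities unchanged. For small $\gamma$, the equations
$$\frac{g_i^k}{q_i(w_i^{k+1})}=\frac{w_i^{k+1}-w_i^k}{w_i^k-c_i^k}\qquad(k<K)$$
define distributions with these virtual utilities. By continuity, for all sufficiently small $\gamma>0$ and all $z$:

- all parameters stay in their intervals, so the distributions are regular;
- inequivalent orderings compare as in the base instance;
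- every $b_j$ is within $y^2/d$ of its base value;
- the virtual utility of every twin exceeds every $c_i^1$ by at least $\gamma$.

Define $\gamma$ by $\epsilon=\gamma y^2(4\sqrt{2d\Lambda}+1)$. The default answer follows the base revenues, with ties broken by a fixed rule. It is always legal for inequivalent orderings. For equivalent ones, the base values of $b_j$ in (10) have absolute value at most $4y^2$. By Hoeffding's inequality, the revenue difference exceeds $\epsilon$ in absolute value with probability at most $2\exp(-\Lambda)$.

For each $j$, consider the profile in which the two bidders concerned are at $e_j$ and $e'_j$, and all others are at their bottom points. Its probability is at least $y^2(1-2ynK)=y^2/2$. Let $X_j$ be the probability that the output fails to sell to the better twin on this profile. Then $E_zX_j\ge1/2$ and
$$\mathrm{OPT}-R(\text{output})\ge\tfrac12\gamma y^2\sum_jX_j.$$
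Since $E[\sum_jX_j;\text{good event}]\ge d/4$, the loss is at least $\gamma y^2d/8=\Omega(\epsilon\sqrt{d/\Lambda})$.

It remains to bound $\epsilon_0$. There are at most $((nK+1)!)^2$ polynomials to avoid, each of degree at most $nK+1$. By the Schwartz–Zippel lemma, the base instance can be chosen with polynomial bit length. All quantities above are then rational functions of $\gamma$ with polynomial degree and bit length, and their denominators are nonzero at 0. So every $\gamma\le2^{-\mathrm{poly}(n,K)}$ is small enough, and $\gamma\le\epsilon/y^2$ for every $N$. $\square$

In particular, for two bidders and $\epsilon\le\epsilon_0$, loss $O(\epsilon)$ requires $2^{\Omega(K)}$ comparisons. By Theorem 3, $2K$ reports suffice.

## 7 Conclusions

We have determined, up to logarithmic factors, how much a seller with polynomially many queries must pay for small adversarial errors in revenue reports. The amplification is $\sqrt n$ for regular bidders and $\sqrt{n\min\{n,K\}}$ for arbitrary ones. Exact comparisons between order-based auctions suffice for efficient learning, but imprecise ones can be exponentially less useful than reports of the same precision.

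We have not proved a matching upper bound for $\mathtt{Compare}_\epsilon$ without rebates, and it is open whether $\sqrt{nK}$ is the right amplification there. Theorem 5 also uses an exponentially small $\epsilon$. We do not know whether the separation persists when $1/\epsilon$ is polynomial in $n$ and $K$.

## A Local search with an imprecise oracle

The procedure $\mathtt{LocalOpt}$ of [6] starts from an ordering that depends only on the supports. It first rearranges the bottom points and the cutoff, and then exchanges adjacent points whenever the oracle approves. The following example shows that it can lose more than $2(nK+1)\epsilon$.

*Example 1.* Let $n=2$ and $m=K-1$, and let both supports be $\{0\}\cup\{1/j:1\le j\le m\}$. For $w>0$, put
$$q(w)=\frac1{4m(w-c)},$$
with $c=0$ for one bidder (the weak one) and $c=1/(2m)$ for the other (the strong one). The virtual utility is negative at 0, equals $c$ at the $m-1$ middle points, and equals 1 at the top. So both bidders are regular. A middle point has probability $1/(4m)$ for the weak bidder, and between $1/(4m)$ and $1/m$ for the strong one.

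Exchanging two adjacent middle points changes the revenue by at most $\epsilon=1/(8m^3)$. The oracle may refuse all such exchanges, so the middle points keep their initial relative order. Assign the two roles so that the weak bidder is ranked higher in at least half of the $(m-1)^2$ pairs of middle points. Each such pair occurs with probability at least $1/(16m^2)$ and loses virtual utility $1/(2m)$. The total loss is at least $(K-2)^2\epsilon/8$, which exceeds $2(2K+1)\epsilon$ for $K\ge37$.

The argument in [6] treats a tolerance of $\epsilon$ in revenue as a tolerance of $\epsilon$ in virtual utility. The two differ by a factor equal to the probability that the exchange affects the outcome.
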